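# A Lindeberg–Feller theorem for weighted sums of periodograms, and the spectral densities for which it holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraitis and Koul proved that a weighted sum of periodograms is asymptotically normal, with variance of the order of the sum of squared weights, when no single weight dominates. They assumed i.i.d. innovations and a regular transfer function with at most a power singularity at the origin. We determine exactly the spectral densities for which this conclusion holds. They need no smoothness, and include all Muckenhoupt $A_2$ densities and some non-integrable ones. For each of them we show that negligibility of the weights is necessary as well as sufficient, even with nonlinear innovations. When there are finitely many poles and zeros, we find the exact range of their exponents and give explicit formulas for the mean and variance.

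*Keywords:* doubling measure; Lindeberg–Feller condition; periodogram; quadratic forms; spectral leakage.

## 1. Introduction

Let $I_X(u)=(2\pi n)^{-1}|\sum_{t=1}^n e^{-itu}X_t|^2$ be the periodogram of a real time series, and put $u_j=2\pi j/n$, $\nu=[n/2]-1$. For real weights $b_{n,j}$, not all zero, consider

$$
Q_{n,X}=\sum_{j=1}^{\nu}b_{n,j}I_X(u_j),\qquad S_{n,X}=\sum_{j=1}^{\nu}b_{n,j}\frac{I_X(u_j)}{EI_X(u_j)}. \tag{1.1}
$$

With $b_n=\max_j|b_{n,j}|$ and $B_n^2=\sum_jb_{n,j}^2$, the Lindeberg–Feller condition for $S_{n,X}$ is

$$
b_n/B_n\to0. \tag{1.2}
$$

Giraitis and Koul [5] studied causal linear processes with i.i.d. innovations and spectral density $f(u)=|u|^{-2d}g(u)$, where $|d|<1/2$ and $g$ is continuous and positive. They required a bound on the derivative of the transfer function (their Theorem 2.1), or of a factor of it (their Theorem 3.2). Dividing by $f(u_j)$ instead of $EI_X(u_j)$, they showed that (1.2) gives asymptotic normality with variance $O(B_n^2)$. Their proof, which develops ideas of Robinson [12], compares each periodogram ordinate with that of the innovations. They showed by one example that (1.2) cannot be dropped. They left open differenced processes, poles and zeros away from the origin, and dependent innovations.

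The results we know of in these directions concern special weights. For local Whittle estimation, Velasco [15] reached $d<3/4$, and Phillips and Shimotsu [11] found non-normal limits beyond that range. Arteche and Robinson [1] treated memory estimation at seasonal poles. Shao and Wu [14] allowed nonlinear innovations in local Whittle estimation, and Liu and Wu [8] treated kernel spectral estimates of nonlinear series. For integrated periodograms with a fixed weight function, see the survey [4] and the recent bounds in [2]. General theorems for quadratic forms exist for i.i.d. variables [3] and, when the diagonal is negligible, for martingale differences [6]. Their hypotheses are conditions on matrix norms, which still have to be related to $f$ and the weights.

Theorem 2.1 below gives two conditions on $f$ that are necessary and sufficient for the conclusion of [5] to hold for all weights satisfying (1.2). Under these conditions, (1.2) is itself necessary for asymptotic normality. Section 3 gives explicit centering and scaling, and recovers the central limit theorems of [5].

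We do not use a Bartlett approximation to prove Theorem 2.1. Instead we bound, in the Schatten 4-norm, the part of each discrete Fourier transform that comes from distant frequencies. The $A_2$ condition is classical in the related problems of weighted Hilbert transforms and interpolation [7, 9]. Our conditions are strictly weaker than $A_2$ (Example 3.1).

**Assumptions.** The innovations have the form $\zeta_t=F((\eta_{t+k})_{k\in\mathbb Z})$, with $\eta_k$ i.i.d. They are uncorrelated, with $E\zeta_0=0$, $E\zeta_0^2=1$, $E\zeta_0^4<\infty$ and

$$
\Theta(\zeta):=\sum_{k\in\mathbb Z}\|\zeta_0-\zeta_0^{(k)}\|_4<\infty. \tag{1.3}
$$

The superscript $(k)$ means that $\eta_k$ is replaced by an independent copy; this is the dependence measure of Wu [16]. Standardized i.i.d. innovations with a finite fourth moment satisfy (1.3).

The process satisfies

$$
X_t-X_{t-1}=\sum_{k\in\mathbb Z}c_k\zeta_{t-k},\qquad c_k\in\mathbb R,\quad 0<\sum_k c_k^2<\infty. \tag{1.4}
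$$

Put $A(u)=(1-e^{-iu})^{-1}\sum_kc_ke^{-iku}$ and call $f=|A|^2/(2\pi)$ the spectral density. For a stationary linear process these are the usual transfer function and spectral density. Every even $f\ge0$ with $0<\int u^2f(u)\,du<\infty$ arises from (1.4).

We work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, where $|u|$ is the distance to $0$. For an arc $J$ of length $|J|\in(0,2\pi]$, let

$$
G(J)=\int_J|u|^2f(u)\,du,\qquad \rho(J)=\sup_{u\in J}|u|,\qquad \Phi(J)=G(J)/\rho(J)^2 .
$$

Thus $\Phi(J)$ is the spectral mass of $J$, discounted near the origin. Writing $J_1,\dots,J_m$ for the division of $J$ into $m$ equal arcs, set

$$
\psi(m)=\sup_J\ \frac1{m^4}\sum_{i=1}^m\Big(\frac{\Phi(J)}{\Phi(J_i)}\Big)^2 .
$$

The *cells* of order $n$ are $\Delta_j=[u_j-\pi/n,u_j+\pi/n)$. Put $\gamma_{n,j}=G(\Delta_0)/G(\Delta_j)$. The two conditions on $f$ are:

**(M1)** $G(J)>0$ for all arcs $J$, and $\psi(m)<1$ for some $m\ge2$.

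**(M2)** $\displaystyle\lim_{\tau\downarrow0}\ \sup_n\sum_{j=1}^{n-1}(\gamma_{n,j}\wedge\tau)^2=0$.

The first limits the depth of the troughs of $f$. The second limits the strength of a pole at the origin.

Frequency indices are taken modulo $n$, and $|j|$ is the cyclic distance to $0$. We write $h=2\pi/n$, $p_j=\Phi(\Delta_j)$ and $\gamma_j=\gamma_{n,j}$. Positive constants $c,C$ do not depend on $n$ or on the weights. For an operator, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\|\cdot\|_{\rm sp}$ is the spectral norm, and $\|Z\|_{(4)}=\|Z^*Z\|^{1/2}$ is the Schatten 4-norm.

For arcs $I\subset J$ we have $\rho(I)\ge|I|/2$ and $\rho(J)\le\rho(I)+|J|$. Hence, for any $f$,

$$
I\subset J,\ |J|\le K|I|\quad\Longrightarrow\quad \rho(I)\le\rho(J)\le(1+2K)\rho(I),\quad \Phi(I)\le C_K\Phi(J). \tag{1.5}
$$

## 2. Asymptotic normality of $S_{n,X}$

The variance can degenerate for some innovations (Remark 3.1). We therefore express asymptotic normality on the scale $B_n$:

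$$
E\exp\Big(it\,\frac{S_{n,X}-ES_{n,X}}{B_n}\Big)-\exp\Big(-\frac{t^2\operatorname{Var}(S_{n,X})}{2B_n^2}\Big)\to0,\qquad t\in\mathbb R. \tag{2.1}
$$

**Theorem 2.1.**

(i) *Suppose $f$ satisfies (M1) and (M2). For every process as above with spectral density $f$, and all real weights, $\operatorname{Var}(S_{n,X})\le CB_n^2$, and (2.1) holds if and only if (1.2) holds.*

*If the $\zeta_t$ are i.i.d. and $\operatorname{Var}(\zeta_0^2)>0$, then also $\operatorname{Var}(S_{n,X})\ge cB_n^2$, and*

$$
\frac{S_{n,X}-ES_{n,X}}{\sqrt{\operatorname{Var}(S_{n,X})}}\to_D\mathcal N(0,1)\quad\Longleftrightarrow\quad \frac{b_n}{B_n}\to0. \tag{2.2}
$$

(ii) *Conversely, let the $\zeta_t$ be i.i.d. Gaussian. If $\operatorname{Var}(S_{n,X})=O(B_n^2)$ and (2.1) hold for all nonnegative weights satisfying (1.2), then $f$ satisfies (M1) and (M2).*

We first write $S_{n,X}$ as a quadratic form. Identify a random variable $\sum_ty[t]\zeta_t$ with the sequence $y\in\ell^2(\mathbb Z)$, and with the function $y(u)=(2\pi)^{-1/2}\sum_ty[t]e^{itu}$ in $L^2(\mathbb T)$. Both identifications are isometric, and $X_t-X_0$ becomes $(2\pi)^{-1/2}(e^{itu}-1)A(u)$.

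Let $D_n(u)=\sum_{t=1}^ne^{itu}$. For $j\ne0$, the variable $\sum_{t=1}^ne^{-itu_j}X_t$, normalized in $L^2$, is

$$
z_j(u)=\frac{D_n(u-u_j)A(u)}{n\sqrt{2\pi\sigma_j}},\qquad \sigma_j=\frac1{n^2}\int|D_n(u-u_j)|^2f(u)\,du=h\,EI_X(u_j). \tag{2.3}
$$

As sequences, $z_{-j}$ and $z_j$ are complex conjugates. Let $\beta_j=b_{n,|j|}$ for $1\le|j|\le\nu$, and $\beta_j=0$ otherwise. Then

$$
S_{n,X}-ES_{n,X}=\mathcal Q(M_n),\qquad M_n=\frac12\sum_{j\ne0}\beta_jz_jz_j^*, \tag{2.4}
$$

where $\mathcal Q(M)=\sum_{s,t}M_{st}(\zeta_s\zeta_t-E\zeta_s\zeta_t)$. The matrix $M_n$ is real and symmetric. Let $e_t$ be the unit vectors of $\ell^2(\mathbb Z)$.

**Proof of Theorem 2.1.** We use Lemmas 2.1–2.3 below. The first assertions of (i) follow from Lemma 2.1 and from Lemma 2.2 applied to $M_n/B_n$. For i.i.d. innovations,

$$
\operatorname{Var}\mathcal Q(M)=2\sum_{s\ne t}M_{st}^2+\operatorname{Var}(\zeta_0^2)\sum_tM_{tt}^2 ,
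$$

so Lemma 2.1(a) gives the lower bound on the variance. Passing to subsequences on which $\operatorname{Var}(S_{n,X})/B_n^2$ converges then gives (2.2).

In (ii), $\mathcal Q(M_n)$ has the law of $\sum_i\lambda_i(N_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $M_n$ and the $N_i$ are i.i.d. $\mathcal N(0,1)$. Step 4 of the proof of Lemma 2.2 gives $\|M_n\|_{\rm sp}=o(B_n)$, and Lemma 2.3 applies. ∎

**Lemma 2.1.** *Under (M1) and (M2), for all real weights:*

(a) $cB_n\le\|M_n\|\le CB_n$;

(b) $\|M_n\|_{\rm sp}\ge cb_n$, *and* $\|M_n\|_{\rm sp}=o(B_n)$ *if (1.2) holds;*

(c) $\sup_t\|M_ne_t\|=o(B_n)$.

The proof needs two propositions. The first shows that (M1) improves itself to a power bound.

**Proposition 2.1.** *Under (M1) there is $\delta>0$ with $\psi(m)\le Cm^{-2\delta}$ for all $m$. Also, $G$ is doubling: $G(J)\le C_KG(I)$ whenever $I\subset J$ and $|J|\le K|I|$.*

*If (M2) holds too, then $\sum_j\gamma_j^2\le C$, and $\sum_j|\beta_j|\gamma_j=o(B_n)$ under (1.2).*

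**Proof.** Dividing an arc in two stages gives $\psi(mm')\le\psi(m)\psi(m')$. If $\psi(m_0)<1$, then $\psi(m_0^k)\le m_0^{-2\delta k}$ for some $\delta>0$. Given $m$, choose $k$ with $2m\le m_0^k<2mm_0$. Each of the $m$ equal parts of $J$ contains one of its $m_0^k$ equal parts, so (1.5) gives $\psi(m)\le C\psi(m_0^k)$. Likewise, an arc $I\subset J$ with $|J|\le K|I|$ contains one of the $\lceil 2K\rceil$ equal parts of $J$. With (1.5), this gives doubling.

Under (M2), fix $\tau\le1$ with $\sum_{j\ne0}(\gamma_j\wedge\tau)^2\le1$ for all $n$. At most $\tau^{-2}$ indices $j\neq0$ have $\gamma_j>\tau$, and $\gamma_0=1$. So every $j$ is within distance $\tau^{-2}$ of an index $i$ with $\gamma_i\le1$. Doubling gives $\gamma_j\le C$, and hence $\sum\gamma_j^2\le C$. Finally, for any $\tau>0$,

$$
\sum_j|\beta_j|\gamma_j\le Cb_n\tau^{-2}+CB_n\Big(\sum_{j\neq0}(\gamma_j\wedge\tau)^2\Big)^{1/2}.
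$$

Divide by $B_n$, and let $n\to\infty$ and then $\tau\to0$. ∎

The second proposition bounds the leakage into $z_j$ from other cells. For $j\ne0$,

$$
\frac{|D_n(u-u_j)|^2}{n^2}\le C\,\frac{1\wedge n^2|u|^2}{(1+n|u-u_j|)^2},\qquad \sigma_j\ge cp_j. \tag{2.5}
$$

Indeed, $|D_n(u-u_j)|=|\sin(nu/2)/\sin((u-u_j)/2)|$, and on $\Delta_j$ this lies between $2n/\pi$ and $n$.

For $L=1,2,4,\dots$, define two restrictions of the function $z_j$:

- $z'_{j,L}$ is its restriction to the cells $\Delta_k$ with $L\le|k-j|<2L$ and $|k|\ge|k-j|$;
- $z''_{j,L}$ is its restriction to the cells $\Delta_k$ with $L\le|k|<2L$ and $|k|<|k-j|$.

These pieces cover all cells except $\Delta_0$ and $\Delta_j$. They vanish when $L>n/2$.

**Proposition 2.2.** *Under (M1) and (M2), $\sigma_j\le Cp_j$ and*

$$
\|z_j1_{\Delta_k}\|^2\le C_{|k|}\gamma_j,\qquad \max_i\sum_{|j-i|\le4L}\|z'_{j,L}\|^4\le CL^{-2\delta},\qquad \sum_j\|z''_{j,L}\|^4\le CL^{-2\delta}. \tag{2.6}
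$$

**Proof.** Put $t_{jk}=p_kp_j^{-1}(1+|j-k|)^{-2}$. For every $k$, including $k=0$, we have $\int_{\Delta_k}(1\wedge n^2|u|^2)f\le Cp_k$. So (2.5) gives

$$
\|z_j1_{\Delta_k}\|^2\le Ct_{jk},\qquad \sigma_j/p_j\le C\sum_kt_{jk}.
$$

Let $t'_{j,L}$ and $t''_{j,L}$ be the sums of $t_{jk}$ over the cells defining $z'_{j,L}$ and $z''_{j,L}$.

By doubling, $t_{jk}\le C_{|k|}\,p_0/(|j|^2p_j)\le C_{|k|}\gamma_j$. This is the first bound.

For the second, let $J$ be the union of the $N$ cells with $|k-i|\le6L$, so that $2L\le N\le13L$. Suppose $|j-i|\le 4L$. Every cell $\Delta_k$ entering $t'_{j,L}$ lies in $J$ and has $\rho(\Delta_k)\ge Lh$, so $\rho(J)\le14\rho(\Delta_k)$. Hence $t'_{j,L}\le C\Phi(J)/(L^2p_j)$, and

$$
\sum_{|j-i|\le4L}(t'_{j,L})^2\le C\psi(N)\le CL^{-2\delta}.
$$

For the third, partition $\mathbb T$ into arcs $J$, each made of between $L$ and $2L$ cells. Let $J^0=\{|u|\le2Lh\}$. If $\Delta_j\subset J$ and $\Delta_k$ enters $t''_{j,L}$, then $3|j-k|\ge|j|+L\ge\rho(J)/(2h)$. Therefore

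$$
t''_{j,L}\le C\,\frac{G(J^0)}{(Lh)^2}\,\frac{h^2}{\rho(J)^2p_j}=C\,\frac{G(J^0)}{G(J)}\,\frac{\Phi(J)}{L^2p_j},
$$

and Proposition 2.1 gives

$$
\sum_j(t''_{j,L})^2\le CL^{-2\delta}\sum_J\frac{G(J^0)^2}{G(J)^2}.
$$

Take $n'=\lceil2n/L\rceil$. Each $J$ contains a cell of order $n'$. By doubling, $G(J^0)$ is at most $C$ times the $G$-mass of the zero cell of order $n'$. So the last sum is at most $C\sum_i\gamma_{n',i}^2\le C$.

Together these bounds give $\sum_kt_{jk}\le1+C\gamma_j+C\sum_LL^{-\delta}\le C$. Thus $\sigma_j\le Cp_j$. ∎

**Proof of Lemma 2.1.** For a family $v=(v_j)_{j\ne0}$ in $L^2(\mathbb T)$, let $Z_v$ be the operator with columns $|\beta_j|^{1/2}v_j$. Put $M(v)=\frac12Z_v\operatorname{diag}(\operatorname{sgn}\beta_j)Z_v^*$, so that $M_n=M(z)$. By $2ab\le a^2+b^2$,

$$
\|Z_v\|_{(4)}^4=\sum_{i,j}|\beta_i\beta_j|\,|\langle v_i,v_j\rangle|^2\le\sum_i\beta_i^2\sum_{j:\langle v_i,v_j\rangle\ne0}\|v_j\|^4. \tag{2.7}
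$$

Fix a power of two $m$ and write

$$
z_j=x_j+y_j+r_j. \tag{2.8}
$$

Here $x_j$ is the restriction of $z_j$ to the cells with $|k-j|<m$, and $y_j$ is its restriction to the remaining cells with $|k|<m$. The remainder is $r_j=\sum_{L\ge m}(z'_{j,L}+z''_{j,L})$.

The vectors $z'_{i,L}$ and $z'_{j,L}$ are orthogonal for $|i-j|\ge4L$. The vectors $x_i$ and $x_j$ are orthogonal for $|i-j|\ge2m$. So (2.6), (2.7) and the triangle inequality give

$$
\|Z_r\|_{(4)}\le Cm^{-\delta/2}B_n^{1/2},\qquad \|Z_y\|_{(4)}^2\le\|Z_y\|^2\le C_m\sum_j|\beta_j|\gamma_j,
$$

$$
\|Z_x\|_{(4)}^4\le8mB_n^2,\qquad \|Z_x\|_{\rm sp}^2\le4mb_n .
$$

*Upper bounds.* Taking $m=1$ gives $\|Z_z\|_{(4)}^2\le CB_n$, and hence $\|M_n\|\le CB_n$. Under (1.2), Proposition 2.1 and Hölder's inequality for Schatten norms give, for each fixed $m$,

$$
\|M_n-M(x)\|+\|Z_z^*Z_z-Z_x^*Z_x\|\le(Cm^{-\delta/2}+o(1))B_n. \tag{2.9}
$$

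Since $\|M(x)\|_{\rm sp}\le2mb_n$ and $m$ is arbitrary, $\|M_n\|_{\rm sp}=o(B_n)$.

For (c), note that $x_j+y_j$ has norm at most 1 and is supported on at most $4m$ cells. Its Fourier coefficients are therefore bounded by $(4m/n)^{1/2}$. It follows that $\|Z_{x+y}^*e_t\|^2\le CmB_nn^{-1/2}$, and

$$
\|M_ne_t\|\le\|Z_z\|_{\rm sp}\|Z_z^*e_t\|\le CB_n\big(m^{1/2}n^{-1/4}+m^{-\delta/2}\big).
$$

This proves (c), without using (1.2).

*Lower bounds.* We use two inequalities of Mastroianni and Totik [10]. Let $W$ be a doubling weight on $\mathbb T$ and $W_n(u)=n\int_{u-1/n}^{u+1/n}W$. Then every trigonometric polynomial $P$ of degree at most $n$ satisfies

$$
\int|P|^2W_n\le C\int|P|^2W,\qquad \int|P'|^2W\le Cn^2\int|P|^2W .
$$

Take $W=|u|^2f$. By doubling, $nG(\Delta_j)\le CW_n$ on $\Delta_j$. Also $|P(u_j)|^2\le Cn\int_{\Delta_j}(|P|^2+n^{-2}|P'|^2)$. Therefore

$$
\sum_j|P(u_j)|^2G(\Delta_j)\le C\int|P|^2W.
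$$

Given complex numbers $\alpha_j$, let $T(u)=n^{-1}\sum_{j\ne0}\alpha_j\sigma_j^{-1/2}D_n(u-u_j)$. Then $T(u_j)=\alpha_j\sigma_j^{-1/2}$ and $T(0)=0$. So $T=(1-e^{iu})P$, with $P$ of degree at most $n$. Using $\sigma_j\le Cp_j$, we get

$$
\sum|\alpha_j|^2\le C\sum|P(u_j)|^2G(\Delta_j)\le C\int|T|^2f=C\Big\|\sum\alpha_jz_j\Big\|^2 .
$$

Thus the operator with columns $z_j$ has a left inverse $V$ with $\|V\|_{\rm sp}\le C$. Since $VM_nV^*=\frac12\operatorname{diag}(\beta_j)$, both lower bounds follow. ∎

The next lemma supplies the probabilistic part. Its proof combines two known methods: approximation by finitely dependent variables, as in [8], and Lindeberg replacement for multilinear forms, as in Rotar' [13].

**Lemma 2.2.** *For real symmetric $M$, $\operatorname{Var}\mathcal Q(M)\le C\|M\|^2$. Let $H_n$ be real symmetric matrices with $\|H_n\|\le C$ and $\sup_t\|H_ne_t\|\to0$. Then*

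$$
Ee^{it\mathcal Q(H_n)}-e^{-t^2\operatorname{Var}\mathcal Q(H_n)/2}\to0\quad\text{for all }t
$$

*if and only if $\|H_n\|_{\rm sp}\to0$.*

**Proof.** *Step 1: moment bounds.* Let $\xi,\xi'$ be centered $L^4$ sequences generated from $(\eta_k)$ in the same way as $\zeta$, but possibly correlated. Decompose $\sum a_t\xi_t$ into martingale differences with respect to $\sigma(\eta_i,\,i\le k)$. The inequalities of Burkholder and Young give

$$
\Big\|\sum_ta_t\xi_t\Big\|_4^2\le C\sum_k\Big(\sum_t|a_t|\,\|\xi_t-\xi_t^{(k)}\|_4\Big)^2\le C\Theta(\xi)^2\sum_ta_t^2. \tag{2.10}
$$

Let $Y=\sum M_{st}\xi_s\xi'_t$, where $M$ has finitely many nonzero entries. By Hölder's inequality and (2.10),

$$
\|Y-Y^{(k)}\|_2\le C\sum_s\|Me_s\|\Big(\Theta(\xi')\|\xi_s-\xi_s^{(k)}\|_4+\Theta(\xi)\|\xi'_s-\xi_s'^{(k)}\|_4\Big).
$$

The Efron–Stein and Young inequalities now give

$$
\operatorname{Var}(Y)\le C\,\Theta(\xi)^2\Theta(\xi')^2\|M\|^2. \tag{2.11}
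$$

This proves the variance bound and defines $\mathcal Q(M)$ by continuity for $\|M\|<\infty$. By (2.10), the definition agrees with (2.4). We may also assume that each $H_n$ has finitely many nonzero entries.

*Step 2: independent blocks.* Put $\tilde\zeta_t=E(\zeta_t\mid\eta_{t-\ell},\dots,\eta_{t+\ell})$. As $\ell\to\infty$,

$$
\Theta(\zeta-\tilde\zeta)\le2\sum_k\big(\|\zeta_0-\zeta_0^{(k)}\|_4\wedge\|\zeta_0-\tilde\zeta_0\|_4\big)\to0 .
$$

Fix a small $\varepsilon>0$. Truncating and centering $\tilde\zeta$ gives a bounded, centered, $2\ell$-dependent sequence $\xi$ with $\Theta(\zeta-\xi)\le\varepsilon$. By (2.10), its covariance matrix $\Gamma$ satisfies $\|\Gamma-\mathrm{Id}\|_{\rm sp}\le C\varepsilon$.

Take $N>4\ell/\varepsilon^2$. Set to zero the rows and columns of $H_n$ whose indices lie in $2\ell$ consecutive residue classes modulo $N$. By averaging, the classes can be chosen so that the resulting matrix $H'$ has $\|H_n-H'\|\le C\varepsilon$. The retained $\xi_t$ form i.i.d. bounded blocks $U_a$. Put $V_a=U_aU_a^T-EU_aU_a^T$. By (2.11), $\mathcal Q(H_n)$ is within $C\varepsilon$ in $L^2$ of

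$$
\sum_{a\ne a'}U_a^TH'_{aa'}U_{a'}+\sum_a\operatorname{tr}(H'_{aa}V_a). \tag{2.12}
$$

*Step 3: replacement.* Replace the pairs $(U_a,V_a)$, one at a time, by independent centered Gaussian pairs with the same covariance. This preserves the variance of (2.12).

Let $\iota_a^2$ be the sum of $\|H_ne_s\|^2$ over $s$ in block $a$. The part of (2.12) involving $(U_a,V_a)$ is linear in that pair, and at each stage its third absolute moment is at most $C_\varepsilon\iota_a^3$. By Taylor's formula, the characteristic function changes in total by at most $C_\varepsilon|t|^3\sum_a\iota_a^3$. This tends to $0$, because $\max\iota_a\to0$ and $\sum\iota_a^2\le C$.

After diagonalization, the resulting variable is

$$
\mathcal G_n=\sum_i\{\lambda_i(N_i^2-1)+\mu_iN_i\},\qquad N_i\ \text{i.i.d. }\mathcal N(0,1).
$$

Here $\max|\lambda_i|=\|\Gamma_0^{1/2}H''\Gamma_0^{1/2}\|_{\rm sp}$, where $H''$ is $H'$ without its diagonal blocks and $\Gamma_0$ is $\Gamma$ restricted to the retained indices. Since $\|H'-H''\|_{\rm sp}\le\max\iota_a$, we get $\max|\lambda_i|=\|H_n\|_{\rm sp}+O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ slowly with $n$ reduces the lemma to the next step.

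*Step 4: Gaussian forms.* Let $s_n^2=\operatorname{Var}\mathcal G_n=\sum(2\lambda_i^2+\mu_i^2)$ be bounded. We have

$$
\log Ee^{it\mathcal G_n}=\sum_k\Big\{-it\lambda_k-\frac12\log(1-2it\lambda_k)-\frac{t^2\mu_k^2}{2(1-2it\lambda_k)}\Big\}.
$$

If $\max|\lambda_k|\to0$, this equals $-t^2s_n^2/2+o(1)$. Conversely,

$$
\log|Ee^{i\mathcal G_n}|+\frac{s_n^2}2\ge\sum_k\Big\{\lambda_k^2-\frac14\log(1+4\lambda_k^2)\Big\}.
$$

Each term on the right is nonnegative and strictly increasing in $|\lambda_k|$. So normal approximation at $t=1$ forces $\max|\lambda_k|\to0$. ∎

It remains to derive (M1) and (M2) from a bound on the spectral norm. Nothing is now assumed about $f$ beyond (1.4).

**Lemma 2.3.** *If $\|M_n\|_{\rm sp}=o(B_n)$ for all nonnegative weights satisfying (1.2), then (M1) and (M2) hold.*

**Proof.** *Step 1: a uniform form of the hypothesis.* We claim that

$$
\Lambda(\tau):=\sup_n\sup_{\|\varphi\|=1}\sum_{j\ne0}\big(|\langle z_j,\varphi\rangle|^2\wedge\tau\big)^2\to0\qquad(\tau\downarrow0). \tag{2.13}
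$$

Otherwise, the sum exceeds some $\varepsilon>0$ along a sequence of triples $(\tau,n,\varphi)$ with $\tau\to0$, and hence $n\to\infty$. At most two nonzero indices have $|j|>\nu$. After conjugating the sequence $\varphi$ if necessary, the sum over $1\le j\le\nu$ therefore eventually exceeds $\varepsilon/3$.

For these $n$ take $b_{n,j}=|\langle z_j,\varphi\rangle|^2\wedge\tau$, and use constant weights for all other $n$. Then (1.2) holds. But along the sequence, $\|M_n\|_{\rm sp}\ge\langle M_n\varphi,\varphi\rangle\ge B_n^2/2\ge cB_n$, a contradiction.

*Step 2: testing on an arc.* Let $J$ have center $u_J$, and represent points of $\mathbb T$ in $[u_J-\pi,u_J+\pi)$. Up to a constant of modulus one,

$$
z_j(u)=\frac{\chi(u)}{2\sqrt{\sigma_j}\,\sin((u-u_j)/2)},\qquad |\chi(u)|^2=n^{-2}|e^{inu}-1|^2f(u), \tag{2.14}
$$

where $\chi$ does not depend on $j$. Put

$$
k_J(u)=(|J|+|u-u_J|)^{-1},\qquad P_n(J)=\int k_J^2|\chi|^2 .
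$$

Let $w$ be a median of the measure $k_J^2|\chi|^2du$. Let $\varphi_+$ and $\varphi_-$ be the normalized restrictions of $k_J\chi$ to $\{u>w\}$ and $\{u<w\}$.

If $u_j\in J$ and $u_j\le w$, then $0<2\sin((u-u_j)/2)\le1/k_J(u)$ for $u>w$. Hence $|\langle z_j,\varphi_+\rangle|^2\ge P_n(J)/(2\sigma_j)$. For $u_j>w$ the same holds with $\varphi_-$. Consequently

$$
\sum_{j\ne0,\ u_j\in J}\Big(\frac{P_n(J)}{2\sigma_j}\wedge\tau\Big)^2\le2\Lambda(\tau). \tag{2.15}
$$

We remove the oscillating factor in $\chi$ by averaging over $n$. For $N\ge2$,

$$
\frac1N\sum_{N\le n<2N}|e^{inu}-1|^2\ge c(1\wedge N^2|u|^2).
$$

This holds term by term when $|u|\le\pi/(2N)$. Otherwise the left side is at least $2-2|D_N(u)|/N\ge c$. Thus, if also $N|J|\ge1$,

$$
\frac1N\sum_{N\le n<2N}n^2P_n(J)\ge cR(J),\qquad R(J):=\int\Big(1\wedge\frac{|u|^2}{|J|^2}\Big)k_J^2f. \tag{2.16}
$$

*Step 3: a tail bound.* Put $\Psi(J)=\Phi(J)/|J|^2$. We show that

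$$
c\Psi(J)\le R(J)\le C\Psi(J). \tag{2.17}
$$

The first inequality follows by integrating over $J$ only.

For the second, choose an arc $J'\subset J$ of length $|J|/4$ whose closure contains a point with $|u|=\rho(J)$. On $J'$ we have $|u|\ge\rho(J)/2$, so $\int_{J'}f\le4\Phi(J)$. Let $J''$ be the middle half of $J'$. Take $N=\lceil K/|J|\rceil$ and $N\le n<2N$, with $K$ large. The number $m$ of Fourier frequencies in $J''$ is at least $K/(16\pi)-1$.

On $J'$, use the identity $\sum_{j \bmod n}|D_n(u-u_j)|^2=n^2$. Off $J'$, the circular distance from $u$ to any $u_j\in J''$ is at least $1/(25k_J(u))$. Therefore

$$
\sum_{u_j\in J''}\sigma_j\le4\Phi(J)+CmP_n(J),
$$

with $C$ absolute.

Suppose $P_n(J)>\Phi(J)$. Then at least $m/2$ of these indices have $P_n(J)/(2\sigma_j)\ge c_0$, for an absolute $c_0>0$. Fix $\tau\le c_0$ with $\Lambda(\tau)\le1$. By (2.15), $m\tau^2\le4$, which is false once $K$ is large enough. With such a $K$, we have $P_n(J)\le\Phi(J)$ for all $N\le n<2N$. Now (2.16) gives (2.17).

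In particular, $G(J)>0$ for every arc. Also, by (2.5) and (2.17),

$$
\sigma_j\le Ch^2R(\Delta_j)\le Cp_j. \tag{2.18}
$$

*Step 4: decay across scales.* Let $I\subset J$ and $u\in J$. Then $|u|^2/\rho(J)^2\le4(1\wedge|u|^2/|I|^2)$ and $|J|^{-1}\le2k_I(u)$. Hence $\Psi(J)\le CR(I)\le C\Psi(I)$.

If $|J|\ge2^l|I|$, choose arcs $I=J^{(0)}\subset\dots\subset J^{(l)}\subset J$ with $|J^{(i)}|=2^i|I|$. Summing a geometric series gives $\sum_i1_{J^{(i)}}|J^{(i)}|^{-2}\le Ck_I^2$. Therefore

$$
(l+1)\Psi(J)\le C\sum_{i=0}^l\Psi(J^{(i)})\le CR(I)\le C\Psi(I). \tag{2.19}
$$

*Step 5: proof of (M1).* Divide $J$ into $m\ge2$ equal arcs $J_i$, and let $N=\lceil8\pi m/|J|\rceil$. By (2.16) and (2.17), some $n\in[N,2N)$ has $P_n(J)\ge c\Phi(J)/m^2$. Each $J_i$ contains a cell $\Delta_j$ of this order with $j\ne0$. For that cell, $\sigma_j\le C\Phi(J_i)$ by (2.18) and (1.5). So (2.15) gives

$$
\sum_{i=1}^m\Big(\frac{c\,\Phi(J)}{m^2\Phi(J_i)}\wedge\tau\Big)^2\le2\Lambda(\tau).
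$$

By (2.19), $\Phi(J)/(m^2\Phi(J_i))=\Psi(J)/\Psi(J_i)\le C/\log m$. For large $m$ the truncation at $\tau$ is thus inactive, uniformly in $J$. It follows that $\limsup_m\psi(m)\le C\Lambda(\tau)$ for every $\tau$. By (2.13), $\psi(m)\to0$.

*Step 6: proof of (M2).* Use (2.14) on $[-\pi,\pi)$, and let $\varphi$ be the normalized restriction of $\chi$ to $(0,\pi/n)$. On that interval, $\sin((u-u_j)/2)$ has constant sign and modulus at most $|u_j|$. Since $f$ is even, $\int_0^{\pi/n}|\chi|^2\ge cG(\Delta_0)$. By (2.18),

$$
|\langle z_j,\varphi\rangle|^2\ge \frac{cG(\Delta_0)}{|u_j|^2\sigma_j}\ge c\gamma_j .
$$

Now (M2) follows from (2.13). ∎

## 3. Explicit mean and variance, and the sums $Q_{n,X}$

Theorem 2.1 uses the exact mean and variance. To replace them by explicit expressions, we first ask that $f$ be nearly constant near most Fourier frequencies:

**(F)** For all $m\ge1$ and $\varepsilon>0$, we have $\operatorname{ess\,sup}f\le(1+\varepsilon)\operatorname{ess\,inf}f$ on $\{|u-u_j|\le mh\}$, except for a number of indices $j$ that is bounded in $n$.

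No condition is placed on the phase of $A$. Let $S_{n,\zeta}=2\pi\sum_{j=1}^\nu b_{n,j}I_\zeta(u_j)$.

**Theorem 3.1.** *Under (M1), (M2), (F) and (1.2),*

$$
\operatorname{Var}(S_{n,X})=\operatorname{Var}(S_{n,\zeta})+o(B_n^2).
$$

*For i.i.d. innovations, $\operatorname{Var}(S_{n,\zeta})=B_n^2+\operatorname{Cum}_4(\zeta_0)\,n^{-1}(\sum_jb_{n,j})^2$. For general innovations, $\operatorname{Var}(S_{n,\zeta})\sim B_n^2$ if $\sum_j|b_{n,j}|=o(\sqrt n\,B_n)$.*

The last condition holds, for example, when only $o(n)$ weights are nonzero.

Next let $\Omega=\{\omega_0,\dots,\omega_K\}$ be a set of distinct points of $\mathbb T$ with $\omega_0=0$. Consider even densities

$$
f(u)=g(u)\prod_{k=0}^K|u-\omega_k|^{-2d_k},\qquad c\le g\le C, \tag{3.1}
$$

with $g$ measurable. The model (1.4) requires $d_0<3/2$, and $d_k<1/2$ for $k\ge1$. Put

$$
w_j=b_{n,j}f(u_j),\qquad B_{f,n}^2=\sum_{j=1}^\nu w_j^2,\qquad v_n^2=\operatorname{Var}\Big(2\pi\sum_{j=1}^\nu w_jI_\zeta(u_j)\Big),
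$$

with $w_j=0$ when $b_{n,j}=0$.

**Theorem 3.2.**

(i) *The density (3.1) satisfies (M1) and (M2) if and only if*

$$
-\tfrac12<d_0<\tfrac34,\qquad d_k>-\tfrac12\ \text{ and }\ d_k\ge d_0-1\quad(1\le k\le K). \tag{3.2}
$$

(ii) *Assume (3.2), and let $g$ be uniformly continuous on each arc between consecutive points of $\Omega$. Suppose $b_{n,j}=0$ when $\operatorname{dist}(u_j,\Omega)<\pi/n$, and $\max_j|w_j|=o(B_{f,n})$. Then $\operatorname{Var}(Q_{n,X})=v_n^2+o(B_{f,n}^2)$. If $\liminf v_n/B_{f,n}>0$, then*

$$
v_n^{-1}(Q_{n,X}-EQ_{n,X})\to_D\mathcal N(0,1).
$$

(iii) *Suppose in addition that, for some $\alpha\in(1/2,1)$,*

$$
|g(v)-g(u)|\le C\Big(\frac{|v-u|}{\operatorname{dist}(u,\Omega)}\Big)^\alpha\quad\text{when }|v-u|\le\tfrac12\operatorname{dist}(u,\Omega). \tag{3.3}
$$

*Then $EQ_{n,X}=\sum_jw_j+o(B_{f,n})$.*

**Proof of Theorem 3.1.** A superscript $0$ refers to the process $X=\zeta$. It satisfies (M1) and (M2), since for it $\Phi(J)\asymp|J|$ and $\gamma_j\asymp|j|^{-2}$. The functions $z_j^0=D_n(\cdot-u_j)/\sqrt{2\pi n}$ are orthonormal. By (M1) and (F), $f>0$ almost everywhere. With $\vartheta=A/|A|$,

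$$
z_j=\vartheta z_j^0s_j,\qquad s_j(u)=\big(f(u)/EI_X(u_j)\big)^{1/2}.
$$

*Step 1.* Given a small $\varepsilon>0$, use (2.6) to choose $m$ in (2.8) with $\|r_j\|,\|r_j^0\|\le\varepsilon$ for all $j$. For all but boundedly many $j$, we also have $\|y_j\|,\|y_j^0\|\le\varepsilon$, and $s_j$ varies by at most a factor $1+\varepsilon$ on the support of $x_j$. For these $j$, both $\|x_j\|$ and $\|x_j^0\|$ lie in $[1-2\varepsilon,1]$, so $s_j=1+O(\varepsilon)$ on that support. Thus, outside a set of at most $K_\varepsilon$ indices,

$$
|s_j-1|\le C\varepsilon\ \text{ a.e. on }\Delta_j,\qquad \|z_j-\vartheta z_j^0\|\le C\varepsilon. \tag{3.4}
$$

*Step 2.* In $4\|M_n\|^2=\sum_{i,j}\beta_i\beta_j|\langle z_i,z_j\rangle|^2$, the diagonal contributes $2B_n^2$. Fix any power of two $m$. By (2.9), the terms with $|i-j|\ge2m$ contribute at most $(Cm^{-\delta}+o(1))B_n^2$ in absolute value. The $\vartheta z_j^0$ are orthonormal, so by (3.4) the remaining terms contribute at most $Cm(\varepsilon^2B_n^2+K_\varepsilon b_n^2)$. Let $n\to\infty$, then $\varepsilon\to0$, then $m\to\infty$. This gives

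$$
2\|M_n\|^2=B_n^2+o(B_n^2),\qquad\text{while}\quad 2\|M_n^0\|^2=B_n^2. \tag{3.5}
$$

*Step 3.* Let $a_j=\min_{|\theta|=1}\|z_j-\theta z_j^0\|$. We claim that $n^{-1}\sum a_j^2\to0$. By (3.4), it suffices to prove this with $\vartheta z_j^0$ in place of $z_j$.

Approximate $\vartheta$ in $L^2$ by a unimodular step function $\tilde\vartheta$. Since $n^{-1}\sum_j|z_j^0|^2\le1/(2\pi)$, this changes the root mean square of the distances by at most $\|\vartheta-\tilde\vartheta\|$. If $u_j$ is at distance $x$ from the jumps of $\tilde\vartheta$, then $\|(\tilde\vartheta-\tilde\vartheta(u_j))z_j^0\|^2\le C/(1+nx)$. These bounds average to $o(1)$, which proves the claim.

The Fourier coefficients of $x_j$ and $x_j^0$ are bounded by $(2m/n)^{1/2}$, and $\min_{|\theta|=1}\|x_j-\theta x_j^0\|\le a_j$. So any diagonal of the matrix $M(x)-M(x^0)$ has $\ell^2$ norm at most $(2m/n)^{1/2}\sum|\beta_j|a_j=o(B_n)$. With (2.9), we obtain for each fixed $k$

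$$
\sum_t(M_n-M_n^0)_{t,t+k}^2=o(B_n^2). \tag{3.6}
$$

*Step 4.* Take $\xi$ as in Step 2 of the proof of Lemma 2.2. By (2.11) and $\|\Gamma-\mathrm{Id}\|_{\rm sp}\le C\varepsilon$,

$$
\operatorname{Var}\mathcal Q(M)=2\|M\|^2+\sum_{s,t,s',t'}M_{st}M_{s't'}\operatorname{Cum}(\xi_s,\xi_t,\xi_{s'},\xi_{t'})+O(\varepsilon\|M\|^2).
$$

The cumulants are bounded, and vanish unless all four indices are within $6\ell$ of each other. The sum is therefore a bounded quadratic form in the entries $M_{st}$ with $|s-t|\le6\ell$. Since $\varepsilon$ is arbitrary, (3.5) and (3.6) prove the first claim.

Finally, $(M_n^0)_{st}=n^{-1}\sum_jb_{n,j}\cos((s-t)u_j)$ for $1\le s,t\le n$, and all other entries vanish. This gives the i.i.d. formula, which is that of [5]. If $\sum|b_{n,j}|=o(\sqrt n\,B_n)$, each diagonal of $M_n^0$ has norm $o(B_n)$, so the cumulant sum is $o(B_n^2)$. ∎

**Proof of Theorem 3.2.** (i) Integrating (3.1) gives

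$$
\Phi(J)\asymp|J|\prod_k\big(|J|+\operatorname{dist}(J,\omega_k)\big)^{-2d_k}. \tag{3.7}
$$

If some $d_k\le-1/2$, take a short arc $J$ with endpoint $\omega_k$. Its part adjacent to $\omega_k$ gives $\psi(m)\ge cm^{-2-4d_k}\ge c$. By Proposition 2.1, (M1) fails.

Otherwise, choose $\theta\in(1/2,1)$ with $\theta\ge\max_k(-2d_k)$. Let $I$ be one of the $m$ equal parts of an arc $J$, and put $x=\operatorname{dist}(I,\Omega)/|I|$. The ratios

$$
\frac{|J|+\operatorname{dist}(J,\omega_k)}{|I|+\operatorname{dist}(I,\omega_k)}
$$

lie in $[1,\,1+m/(1+x)]$. They are bounded by a constant, except for the $\omega_k$ nearest to $I$. Hence

$$
\frac{\Phi(J)}{m^2\Phi(I)}\le C\big(m^{-1}+m^{\theta-1}(1+x)^{-\theta}\big).
$$

Each value of $[x]$ occurs boundedly often. So $\psi(m)\le C(m^{-1}+m^{2\theta-2})\to0$, and (M1) holds.

For (M2), put $i_j=\operatorname{dist}(u_j,\Omega)/h$. By (3.7),

$$
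\gamma_j\asymp
\begin{cases}
(1+i_j)^{2d_0-2},&\text{if }0\text{ is the point of }\Omega\text{ nearest to }u_j,\\
n^{2(d_0-1-d_k)}(1+i_j)^{2d_k},&\text{if that point is }\omega_k,\ k\ge1.
\end{cases}
$$

If $d_0\ge3/4$, or if $d_k<d_0-1$ for some $k\ge1$, the sum in (M2) is unbounded in $n$ for every $\tau$. Otherwise $\gamma_j\le C(1+i_j)^{2d_0-2}$ for all $j$. Since $4d_0-4<-1$, (M2) follows by dominated convergence.

(ii) Condition (F) holds, because the factors in (3.1) are nearly constant on $\{|u-u_j|\le mh\}$ once $i_j$ and $n$ are large.

For $i_j\ge1/2$, put $\kappa_j=EI_X(u_j)/f(u_j)$. Since $\sigma_j\asymp p_j$, (3.7) gives $\kappa_j\asymp1$. By (3.4), $|\kappa_j-1|\le\varepsilon$ outside a bounded number of indices. Now $Q_{n,X}$ is the sum $S_{n,X}$ with weights $w_j\kappa_j$, and $\sum w_j^2(\kappa_j-1)^2=o(B_{f,n}^2)$. The variance bound of Theorem 2.1 lets us replace these weights by $w_j$ in the centered sum. Theorems 2.1 and 3.1 then give (ii).

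(iii) We have

$$
\kappa_j-1=\int|z_j^0|^2\Big(\frac f{f(u_j)}-1\Big),\qquad \frac{|z_j^0|^2f}{f(u_j)}=\kappa_j|z_j|^2 .
$$

The indices with $i_j<2$ contribute $O(\max|w_j|)$ to $\sum w_j(\kappa_j-1)$. For the others, split the integral at $|u-u_j|=i_jh/2$. By (3.3), the inner part is $O(i_j^{-\alpha})$. The outer part meets only cells with $|k-j|>i_j/4$, and carries $O(1/i_j)$ of the mass of $|z_j^0|^2$. Therefore

$$
|\kappa_j-1|\le C\Big(i_j^{-\alpha}+\gamma_j+\sum_LE_{j,L}\Big),\qquad E_{j,L}=\|z''_{j,L}\|^2+1_{\{i_j\le8L\}}\|z'_{j,L}\|^2 .
$$

Multiply by $|w_j|$ and sum over $j$. The first two terms give $o(B_{f,n})$, by $\alpha>1/2$ and Proposition 2.1.

By (2.6) and the Cauchy–Schwarz inequality, $\sum_j|w_j|E_{j,L}\le CL^{-\delta}B_{f,n}$. For fixed $L$, the same sum is at most $C_L(\sum|w_j|\gamma_j+\max|w_j|)=o(B_{f,n})$. Dominated convergence over dyadic $L$ finishes the proof. ∎

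**Remark 3.1.** Take $\Omega=\{0\}$, $|d_0|<1/2$ and i.i.d. innovations with $\operatorname{Var}(\zeta_0^2)>0$. Then no frequency is excluded, and $v_n\asymp B_{f,n}$. The smoothness assumed in [5] for explicit centering implies (3.3). So Theorem 3.2 contains the limit statements of Theorems 2.1, 3.1 and 3.2 of [5].

The proviso $\operatorname{Var}(\zeta_0^2)>0$ is needed for normalization by the standard deviation, both here and in [5]. Let $X=\zeta$ be Rademacher, $b_{n,j}=1$ and $n$ even. Parseval's identity gives $S_{n,X}=n/2-\pi I_\zeta(0)-\pi I_\zeta(\pi)$. After centering, this has a non-normal limit. Statement (2.1) remains true in this case.

**Remark 3.2.** The property characterized in Theorem 2.1 includes the bound $\operatorname{Var}(S_{n,X})=O(B_n^2)$, as does the theorem in [5]. We make no claim about normal limits under a larger normalization. Martingale difference innovations are covered only when they satisfy the Assumptions of Section 1.

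**Example 3.1.** Let $f$ be an $A_2$ weight, meaning that $\int_Jf\int_Jf^{-1}\le C|J|^2$ for all arcs $J$. This includes every measurable $f$ bounded away from $0$ and $\infty$, however irregular.

Both $f$ and $1/f$ are doubling. So $\Phi(J)\asymp\int_Jf$, and for some $\varepsilon>0$,

$$
\frac{\Phi(J)}{m^2\Phi(J_i)}\le C\,\frac{\int_{J_i}f^{-1}}{\int_Jf^{-1}}\le Cm^{-\varepsilon}.
$$

The ratios of integrals sum to 1 over $i$. Hence $\psi(m)\le Cm^{-\varepsilon}$, which gives (M1).

For (M2), let $J$ be the union of the cells with $|k|<2L$. Then $\gamma_j\le C\Phi(J)/(L^2p_j)$ for $L\le|j|<2L$. So the sum of $\gamma_j^2$ over these $j$ is $O(L^{-\varepsilon})$, and (M2) follows.

The converse fails even for stationary processes. The integrable density $f(u)=|u|^{-1}\log^{-2}(2\pi/|u|)$ is not an $A_2$ weight. It has $\Phi(J)\asymp|J|f(\rho(J))$, so $\psi(m)\le C/m$ and $\gamma_j\le C/|j|$. Thus it satisfies (M1) and (M2).

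**Example 3.2.** Let $0<\omega<\pi$ and

$$
f(u)=|1-e^{iu}|^{-2d_0}\,|2\cos u-2\cos\omega|^{-2d_1}\,g(u),
$$

where $g$ is a positive ARMA spectral density and $|d_1|<1/2$. By Theorem 3.2, (M1) and (M2) hold exactly when $-1/2<d_0<3/4$ and $d_1\ge d_0-1$.

The last inequality links two different frequencies. The exponents $d_0=0.7$ and $d_1=-0.4$ are each admissible when the other is zero. Together they are not, because leakage from the origin dominates the periodogram near $\omega$.
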